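# COMPUTER-AIDED INSTRUCTION OF A STUDENT WHOSE PARAMETERS ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Wollmer's model a course has $N$ levels of difficulty, correct answers at one level raise the probability of success at the next, and the course ends with a correct answer at the hardest level. The best instructional sequence depends on the student's parameters. This paper determines, up to absolute constants, the cost of not knowing them. Problem times are assumed known and non-decreasing with difficulty, and initial success probabilities non-increasing. Let $D$ be the number of levels whose initial success probability lies strictly between $0$ and $1/2$. A policy that sees only one student's answers is shown to finish within a factor $O(1+D)$ of that student's optimal expected time, whatever the number of levels and the learning rates. No policy improves on this order.

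A second policy treats beginners, who must succeed at every level in turn, with arbitrary unknown learning curves that are non-decreasing and have diminishing returns. If each level depends on the preceding $w$ levels, this policy is within a factor $O(w\log N)$ of optimal. For $w\le\sqrt N$ this order is also the best possible.

## I. INTRODUCTION

Optimal teaching strategies are usually derived for a learner whose parameters are given. This is so in the work of Karush and Dear (1966) on lists of items. It is also so in Wollmer's (1976) model of a hierarchy of levels, where the parameters are first estimated from the records of other students and then entered into a dynamic program. Han et al. (2026) study the complexity of sequencing over prerequisite graphs when the success probabilities are supplied. Rafferty et al. (2016) and Basa et al. (2026) allow uncertainty about the learner and plan against an assumed distribution.

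Other teaching rules respond directly to observed performance. Those of Matiisen et al. (2017) and Tong et al. (2023) are supported by experiments and simulations, and the latter authors find that good teachers alternate between easier and harder tasks. The closest worst-case results concern improving bandits, in which each of $N$ activities has an unknown concave learning curve. Patil et al. (2023) show that the best deterministic ratio to the optimal reward is of order $N$. Blum and Ravichandran (2024) obtain order $\sqrt N$, up to a logarithm, by randomization. There, practice at one activity does not help another, so these results do not apply to a hierarchy.

The question considered here is whether an individual student can be taught almost as quickly as if his or her parameters were known, with no data from anyone else. The difficulty is that the value of practice at an easy level may appear only many levels later. Moreover, the probability of success at the last level cannot be measured, since the first success there ends the course.

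Two answers are obtained.

1. In Wollmer's model, with problem times non-decreasing in difficulty, the best possible ratio to the informed optimum is of order $1+D$ (Theorems 7 and 8). Here $D$ counts the levels with initial success probability in $(0,1/2)$. When $D$ is bounded, exact knowledge of all the parameters is therefore worth only a constant factor, however long the course. When $D$ is large, a factor of order $D$ can be unavoidable even after a perfect pretest.

2. For beginners, the form of the learning curves need not be known either. If the curves are non-decreasing, have diminishing returns, and depend on the preceding $w\le\sqrt N$ levels, the best possible ratio is of order $w\log N$ (Theorems 10 and 11). It is attained by reviewing old levels at expanding intervals.

No earlier guarantee of this kind for Wollmer's model appears to be known. Several tools are borrowed. Doubling schedules against an unknown distribution were used by Luby, Sinclair and Zuckerman (1993). The priority rule in Algorithm 1 is the multilevel feedback rule of time-sharing systems (Corbató et al., 1962). Lemma 2 adapts the known $L^1$ bound for the geometric maximal operator (see Cruz-Uribe and Neugebauer, 1998). Expanding review is an established remedy for forgetting (Landauer and Bjork, 1978), although here it arises for a student who never forgets. The constants below are large, and no attempt is made to reduce them.

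## II. THE MODEL

### Mathematical Formulation

The levels are numbered $1,\dots,N$ in increasing order of difficulty, which reverses Wollmer's numbering. A problem at level $j$ takes a known time $c_j>0$. Let $k_j$ be the number of correct answers given so far at level $j$. The next problem at level $j$ is answered correctly with probability $g_j(k)$, a non-decreasing function of $k_1,\dots,k_{j-1}$. The course ends when $k_N=1$.

In this section the curves are Wollmer's:

$$g_j(k)=1-(1-p_j)(1-q_j)^{k_{j-1}},\qquad k_0=0, \tag{1}$$

where $1\ge p_1\ge\dots\ge p_N\ge0$ and $0\le q_j\le1$. It is also assumed in this section that $c_1\le\dots\le c_N$. Put

$$D=\#\{j:0<p_j<1/2\}.$$

A *plan* is a vector $\kappa$ of non-negative integers with $\kappa_N=1$. Define

$$V=\min_\kappa\ \sum_{j:\kappa_j>0}\frac{c_j\kappa_j}{g_j(\kappa)}. \tag{2}$$

Only students with $V<\infty$ are considered. A *policy* chooses each level, possibly at random, from the times $c_j$ and the previous answers. Its *ratio* on a class of students is the supremum of its expected completion time divided by $V$.

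A *session of length* $\tau$ at level $j$ consists of $\lfloor\tau/c_j\rfloor$ problems at that level. In upper bounds, the last session is counted in full even if the course ends during it.

### Some Solution Properties

The first lemma is Wollmer's description of the optimum, stated for general curves.

**Lemma 1:** The least expected completion time for a teacher who knows the curves is $V$.

**Proof:** Requiring $\kappa_j$ correct answers at each level in increasing order takes the expected time in (2). Conversely, under any policy, charge $c_j/P$ for each correct answer at level $j$, where $P$ was its probability. The expected total charge is at most the expected time. If $\kappa$ is the final vector of counts, then $P\le g_j(\kappa)$, so the total charge is at least $V$. Q.E.D.

A *$w$-chain* is an increasing sequence of levels whose consecutive members differ by at most $w$. It *spans* all levels from its first member to its last. Thus a 1-chain is an interval.

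**Lemma 2:** Let $s_j$ be positive numbers on an interval of levels. Let $M_j$ be the largest geometric mean of $s$ over a $w$-chain that spans $j$. Then

$$\sum_jM_j\le 2ew\sum_js_j .$$

**Proof:** For $y>0$, the set $\{j:M_j>y\}$ is the union of the spans of chains with geometric mean above $y$. In a minimal subcover, no level lies in more than two spans. Such a chain with $r$ members spans at most $wr$ levels, and $r\le\sum\ln(es_j/y)$, the sum being over its members. Hence

$$\#\{j:M_j>y\}\le2w\sum_j\ln^+(es_j/y).$$

Integrate over $y$, using $\int_0^\infty\ln^+(es/y)\,dy=es$. Q.E.D.

### Algorithm for Wollmer's Curves

A session is *passed* if it has at least 20 problems and at least a quarter are answered correctly. The algorithm keeps a frontier level $f$ and a set $R$ of easier levels under review. It divides its effort equally between sessions at $f$, called *tests*, and sessions in $R$, called *reviews*.

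**Algorithm 1**

1. *Placement.* Give sessions of 20 problems at levels $N,N-1,\dots$ until one is passed. If this happens at level $a$, set $R=\{a\}$ and $f=a+1$. If none is passed, set $a=1$, $R=\emptyset$ and $f=1$.

2. *Clock.* Start a bookkeeping clock. The current test and, if $R\neq\emptyset$, the current review each receive credit at unit rate. When a session's credit reaches its length, stop the clock and give the session. In a tie, give the review first. An interrupted review keeps its credit.

3. *Reviews.* Each level in $R$ is due reviews of lengths $c_1,2c_1,4c_1,\dots$. The current review is the shortest uncompleted one, with ties going to the easiest level. When a review at level $j$ is passed, remove all levels below $j$ from $R$.

4. *Tests.* The tests at $f$ have lengths $20c_f,40c_f,80c_f,\dots$. After each test:

   (a) If it was passed, set $R=\{f\}$ and increase $f$ by one.

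   (b) Otherwise, if it contained a correct answer and every level in $R$ has completed a review of length at least $20c_f$, add $f$ to $R$ and increase $f$ by one.

The period during which the frontier is $f$ is called *stage* $f$. The following facts are immediate from the rules.

- Except in stage 1, $R$ is a non-empty interval ending at $f-1$. Levels enter it in increasing order and never re-enter.
- Every $j\in R$ has $k_j\ge1$. The least member of $R$ is level 1 or has passed a session.
- If $j-1\in R$ when the review of length $\tau$ at $j$ is given, then the review of length $\tau$ at $j-1$ has already been given.

### Additional Solution Properties

The analysis uses only two facts about the student:

$$\text{the success probability at each level never decreases, and it is always at least (1).} \tag{3}$$

Chance will be summarized by two random variables for each level. The rest of the argument then holds on each sample path.

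Consider a session of $n\ge1$ problems at level $j$ that begins when the success probability is $P=1-e^{-h}$. By (3),

$$h\ge P\ge p_j,\qquad h\ge q_jk_{j-1}. \tag{4}$$

Call the session *unlucky* if it has fewer than $(n/4)\min(1,h)$ correct answers. Let $B_j$ be the supremum of 1 and the values $nh$ of the unlucky sessions at level $j$. Let $G_j$ be the supremum of 1 and the values $1/P'$, where $P'$ is the success probability at level $j$ just after a passed session there.

**Lemma 3:** $\mathrm E B_j^4$ and $\mathrm E G_j^4$ are bounded by an absolute constant.

**Proof:** Given the past, a session is unlucky with probability at most $e^{-nh/20}$. For $h\le1$, each answer is correct with probability at least $h/2$, and Chernoff's inequality gives the bound $e^{-nh/16}$. For $h>1$, more than $3n/4$ answers must be wrong. This has probability at most $2^ne^{-3nh/4}\le e^{-nh/20}$.

The sessions at level $j$ form at most three sequences: placement, tests and reviews. Along each, $n$ at least doubles and $h$ does not decrease. The successive sessions with $nh>u$ in one sequence therefore have $nh>u,2u,4u,\dots$, and each is identified before it begins. Thus, for $u\ge1$,

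$$\Pr(B_j>u)\le3\sum_{r\ge0}e^{-2^ru/20}.$$

Next let $x\le1/32$. A passed session with $P'\le x$ contains at least $n/4$ correct answers, each of conditional probability at most $x$. This has probability at most $2^nx^{n/4}=(16x)^{n/4}$. Since a passed session has $n\ge20$,

$$\Pr(G_j>1/x)\le3\sum_{r\ge0}(16x)^{5\cdot2^r}\le6(16x)^5 .$$

Both tails give bounded fourth moments. Q.E.D.

**Lemma 4:** After a review of length $\tau$ at level $j$,

$$k_j\ge\frac{\tau\min(1,h)}{8B_jc_j}. \tag{5}$$

If $\tau\ge20c_j$ and the review was not passed, then

$$k_j\ge\frac{\tau h}{8B_jc_j}. \tag{6}$$

**Proof:** Since $k_j\ge1$, the right side of (5) may be assumed to exceed 1. Then $n\ge\tau/(2c_j)$ and $nh>B_j$. The review is therefore not unlucky, and (5) follows.

For $h\le1$, (6) is the same as (5). For $h>1$, a review with at least 20 problems that is not passed is unlucky. Then $nh\le B_j$, and the right side of (6) is less than 1. Q.E.D.

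Now fix an optimal plan $\kappa$. Consider its final run of consecutive levels with $\kappa_j\ge1$. Let $m$ be the hardest level of this run with $p_m\ge g_m(\kappa)/2$. Such a level exists, because the first level of the run has $g_j(\kappa)=p_j$. Define

$$t_j=\frac{c_j}{p_j}\quad(j<m),\qquad t_m=\frac{c_m\kappa_m}{p_m},\qquad t_j=\frac{c_j\kappa_j}{\min(1,q_j\kappa_{j-1})}\quad(j>m).$$

One has $g_j(\kappa)\le p_j+\min(1,q_j\kappa_{j-1})$. The choice of $m$ and the ordering of the $p_j$ and $c_j$ therefore give

$$\sum_{j\ge m}t_j\le2V,\qquad t_j\le t_m\quad(j<m). \tag{7}$$

Put

$$s_j=20B_jG_jt_j,\qquad \Pi_\tau(i,j)=\prod_{l=i}^j\frac{\tau}{s_l}.$$

For $j\ge m$, let $M_j$ be as in Lemma 2, with $w=1$, on the levels $m,\dots,N$. For $j<m$, put $M_j=M_m$.

**Lemma 5:** After the review of length $\tau$ at a level $j\ge m$, there is an $i$ with $m\le i\le j$ and $k_j\ge\kappa_j\Pi_\tau(i,j)$.

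**Proof:** Use induction on $j$. For $j=m$, (4) and (5) give $k_m\ge\kappa_m\tau/s_m$.

If $j>m$ is the least member of $R$ when the review begins, it has passed a session. Then $\min(1,h)\ge1/G_j$. Since $t_j\ge c_j\kappa_j$, (5) gives $k_j\ge\kappa_j\tau/s_j$.

Otherwise the review of length $\tau$ at $j-1$ came earlier, so $k_{j-1}\ge\kappa_{j-1}\Pi_\tau(i,j-1)$ for some $i$. By (4) and (5),

$$k_j\ge\kappa_j\,\frac{\tau}{s_j}\,\min\{1,\Pi_\tau(i,j-1)\}.$$

The right side equals either $\kappa_j\Pi_\tau(j,j)$ or $\kappa_j\Pi_\tau(i,j)$. Q.E.D.

Call a review at level $j$ *short* if its length is less than $2M_j$, and *long* otherwise. The algorithm cannot tell which is which. The next lemma shows that it reaches a long review only when the student is ready to advance.

**Lemma 6:** Suppose that $f=1$, or that a long review has already received credit during stage $f$. Then any test of length at least $s_f$ ends the stage.

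**Proof:** It is enough to show that at the start of the test

(i) $h\ge c_f/t_f$, and

(ii) either $h\ge1$, or every level in $R$ has completed a review of length at least $20c_f$.

Indeed, (i) gives $nh\ge s_f/t_f>B_f$, so the test is not unlucky. It then contains a correct answer, and it is passed if $h\ge1$. By (ii), rule 4(a) or 4(b) applies.

For $f\le m$, (i) follows from (4). For $f=1$, (ii) holds because $R$ is empty.

Now let $f>1$. Consider an instant of the stage at which a long review, of length $2\sigma$ at level $j$, receives credit. Then $\sigma\ge M_j$, and every level in $R$ has completed its review of length $\sigma$. This remains true for the rest of the stage. If $f\le m$, then $\sigma\ge M_m\ge20c_m\ge20c_f$, which gives (ii).

Suppose $f>m$, and put $j'=\max(j,m)$, a member of $R$. Lemma 5 supplies an $i\le j'$ such that, for $l=j'$,

$$k_l\ge\kappa_l\Pi_\sigma(i,l)\quad\text{after the review of length }\sigma\text{ at level }l. \tag{8}$$

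We extend (8) by induction to $j'<l<f$. Level $j$ is still in $R$. Hence $l$ entered $R$ by rule 4(b), and no review at $l$ has been passed. When $l$ entered, level $j$ had completed a review of length at least $20c_l$. Its longest completed review now has length $\sigma$, so $\sigma\ge20c_l$. Thus (6) applies to the review of length $\sigma$ at $l$, which followed the one at $l-1$. At its start,

$$h\ge q_lk_{l-1}\ge\frac{c_l\kappa_l}{t_l}\,\Pi_\sigma(i,l-1),$$

and (8) follows for $l$.

The intervals $[i,f-1]$ and $[i,f]$ both contain $j'$, and $\sigma\ge M_{j'}$. Hence $\Pi_\sigma(i,f-1)\ge1$ and $\Pi_\sigma(i,f)\ge1$. By (4) and (8), every later test has

$$h\ge\frac{c_f}{t_f}\,\Pi_\sigma(i,f-1)\ge\frac{c_f}{t_f}\max\Big(1,\frac{s_f}{\sigma}\Big).$$

This proves (i). If $\sigma\ge20c_f$, the second alternative of (ii) holds. Otherwise $h\ge s_f/(20t_f)\ge1$. Q.E.D.

**Theorem 7:** There is an absolute constant $C$ such that, for every student (1) with $p_1\ge\dots\ge p_N$ and $c_1\le\dots\le c_N$, Algorithm 1 has expected completion time at most

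$$C(1+D)V.$$

**Proof:** Let $E_f$ be the credit given to short reviews during stage $f$, and put $Y=\max(E_f,s_f)$. Since $Y\ge20c_f$, some test length lies in $(Y,2Y]$. If the stage reaches this test, it is given more than $Y$ and less than $4Y$ clock units after the stage began. Unless $f=1$, a long review has received credit by then. By Lemma 6, the stage lasts at most $4(E_f+s_f)$ clock units.

Over the whole course, the short reviews at level $j$ receive at most $4M_j$ credit. Actual time after placement is at most twice the clock time, and placement takes at most $\sum_{j\ge a}s_j$. (If the course ends during placement, take $a=N$.) The completion time is therefore at most

$$\sum_{j\ge a}(32M_j+9s_j). \tag{9}$$

Let $S=\sum_{j\ge m}s_j$. By Lemma 3 and the Cauchy–Schwarz inequality, $\|s_j\|_2\le C_0t_j$ for an absolute constant $C_0$. By (7), $\|S\|_2\le2C_0V$. By Lemma 2, the terms of (9) with $j\ge m$ total at most $(64e+9)S$.

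For $j<m$ one has $M_j\le S$ and $t_j\le2V$. Another use of Cauchy–Schwarz bounds the expected total of these terms by

$$82\,C_0V\sum_{j<m}\Pr(a\le j)^{1/2}.$$

Every $j<m$ has $p_j>0$, so at most $D$ of these levels have $p_j<1/2$. If any others exist, let $b$ be the hardest level with $p_b\ge1/2$. For $j\le b$, the event $a\le j$ requires failed placement sessions at all of $j+1,\dots,b$. Each fails with conditional probability at most $\Pr(\mathrm{Bin}(20,\tfrac12)\le4)<1/100$. The last sum is thus at most $D+10/9$. Q.E.D.

Only (3) was used. The same bound, with $V$ and $D$ computed from (1), therefore holds for any student who never forgets and does at least as well as (1). Such a student may also learn from failures or from other levels.

### A Lower Bound

**Theorem 8:** Let $1\le D<N$ and let all $c_j=1$. Every policy has ratio at least $D/128$ on the students (1) with this value of $D$. This holds even if the policy is told $p_1,\dots,p_N$.

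**Proof:** Give the easiest $N-D-1$ levels $p_j=1$, and let them have no effect on the rest. Renumber the remaining levels $1,\dots,D+1$. Put $T=16D^{3D}$ and $\delta=1/(D^2T)$. Student 0 has

$$p_1=\dots=p_D=1/T,\qquad p_{D+1}=0,\qquad q_2=\dots=q_{D+1}=\delta.$$

For $1\le r\le D$, student $r$ is the same except that $q_{r+1}=1$.

For student $r$, use the plan that starts with $\kappa_r=1$ and has $\kappa_j=D^{3(D+1-j)}$ for $j>r$. Levels $r$ and $r+1$ each cost at most $T$. A later level has $g_j\ge\delta\kappa_{j-1}/2$ and costs at most $2T/D$. Hence $V\le4T$.

Run the policy on student 0 for at most $\theta=DT/16$ problems. Let $X$ be the number of correct answers at these $D+1$ levels. While fewer than $D$ have occurred, the success probability is at most $1/T+\delta D\le2/T$, and at the last level it is at most $\delta D$. Thus $\mathrm E\min(X,D)\le D/8$. The course ends within these problems with probability at most

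$$\Pr(X\ge D)+\theta\delta D\le3/16.$$

At most $\min(X,D)$ of the levels $1,\dots,D$ receive a correct answer. So some level $r$ receives one with probability at most $1/8$. Until that happens, students 0 and $r$ behave identically. Student $r$ is therefore unfinished after $\theta$ problems with probability above $1/2$. The expected time is at least $\theta/2\ge DV/128$. Q.E.D.

Every ratio is at least 1. Theorems 7 and 8 thus show that the best ratio is of order $1+D$, uniformly in $N>D$.

## III. UNKNOWN LEARNING CURVES

### Mathematical Formulation

Formula (1) and the ordering of the $c_j$ are now dropped. A student has *diminishing returns of range* $w$ if each $g_j$ is non-decreasing, depends only on the counts at the $w$ levels preceding $j$, and satisfies

$$g_j(k)\ge x\,g_j(\kappa) \tag{10}$$

whenever $0<x\le1$ and, at each of those levels, $k_i$ and $\kappa_i$ are positive integers with $k_i\ge x\kappa_i$. Every non-negative, non-decreasing concave function on the non-negative orthant satisfies (10).

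The student is a *beginner* if $g_j(k)=0$ whenever $j\ge2$ and $k_{j-1}=0$. An optimal plan for a beginner has all $\kappa_j\ge1$.

### General Algorithm

Choose the unit of time so that $\min_jc_j=1$. The algorithm works in rounds. Level $j$ is opened at the end of round $\alpha_j$, and its *age* in round $\theta$ is $\theta-\alpha_j$.

**Algorithm 2**

1. Set $f=1$, $\alpha_1=0$ and $\theta=1$.

2. For $j=1,\dots,f$ in order, let $2^v$ be the largest power of two not exceeding $\theta-\alpha_j$. If $2^v$ divides $\theta$, give a session at level $j$ of length $2^v/(f-j+1)$.

3. If $k_f\ge1$, set $\alpha_{f+1}=\theta$ and increase $f$ by one. Stop if $f=N+1$. Otherwise increase $\theta$ by one and return to step 2.

A level has exactly one session while its age runs through $[2^v,2^{v+1})$. When a level has a session, so does every harder open level, since harder levels are younger. The algorithm does not use $w$. Write $H_N=1+\frac12+\dots+\frac1N$.

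**Lemma 9:** The first $\theta$ rounds take time at most $2H_N\theta$.

**Proof:** Spread the length of the session at level $j$ with exponent $v$ evenly over the rounds in which the age of $j$ was in $(2^{v-1},2^v]$. There are at least $2^{v-1}$ such rounds, and none is later than the session. Different exponents use different rounds. Since the frontier never moves back, a round with frontier $f$ is charged at most $2/(f-j+1)$ by each level $j\le f$. Q.E.D.

**Theorem 10:** For every beginner with diminishing returns of range $w$, Algorithm 2 has expected completion time at most $350\,wH_NV$.

**Proof:** Let $\Lambda_j$ be the sum of the success probabilities of all problems given so far at level $j$. Since $1-P(1-e^{-1})\le e^{-P/2}$, the process $\exp(\Lambda_j/2-k_j)$ is a supermartingale. Let $Z_j\ge0$ be the supremum of $\Lambda_j/2-k_j$ over the course. The maximal inequality for non-negative supermartingales gives $\Pr(Z_j>z)\le e^{-z}$. Hence $\mathrm EZ_j\le1$.

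Fix an optimal plan $\kappa$ and put

$$s_j=\frac{4(1+Z_j)\,c_j\kappa_j}{g_j(\kappa)},\qquad\text{so that}\qquad \mathrm E\sum_js_j\le8V.$$

Let $M_j$ be as in Lemma 2 for $w$-chains in $1,\dots,N$. We claim that if round $\theta$ has frontier $f$, then for some $l\le f$,

$$\theta-\alpha_l\le4\sum_{i=l}^fM_i. \tag{11}$$

If $\theta-\alpha_f=1$, take $l=f$. Otherwise every open level has age at least 2. Let $\tau_j$ be the length of the last session at level $j$ before round $\theta$. These last sessions occurred in increasing order of $j$. If $2^v\le\theta-\alpha_j<2^{v+1}$, the session with exponent $v-1$ has already occurred. Therefore

$$\tau_j>\frac{\theta-\alpha_j}{4(f-j+1)}. \tag{12}$$

Define recursively, omitting indices below 1,

$$x_j=\frac{\tau_j}{s_j}\min(1,x_{j-1},\dots,x_{j-w}). \tag{13}$$

We show by induction that if $\kappa_jx_j\ge1$, then $k_j\ge\kappa_jx_j$ after the last session at $j$. When that session begins, every $i<j$ has $k_i\ge1$. With the induction hypothesis this gives $k_i\ge\kappa_ix_i$. By (10), the success probability is at least $g_j(\kappa)x_js_j/\tau_j$. The assumption $\kappa_jx_j\ge1$ implies $\tau_j\ge4c_j$, so the session has at least $\tau_j/(2c_j)$ problems. Afterwards $\Lambda_j\ge2(1+Z_j)\kappa_jx_j$, and

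$$k_j\ge(1+Z_j)\kappa_jx_j-Z_j\ge\kappa_jx_j.$$

At the start of round $\theta$ one has $k_f=0$, so $x_f<1$. Unwinding (13) expresses $x_f$ as the product of $\tau_j/s_j$ over a $w$-chain ending at $f$. Some member $l$ of this chain therefore has $\tau_l$ less than the geometric mean of $s$ over the chain. That mean is at most $M_i$ for every $i$ in $[l,f]$. Together with (12), this proves (11).

By (11), every $\alpha_{f+1}$ is finite. Taking $\theta=\alpha_{f+1}$ and using induction on $f$ gives $\alpha_{f+1}\le4\sum_{i\le f}M_i$. By Lemmas 9 and 2, the expected time is at most

$$2H_N\cdot4\cdot2ew\cdot8V<350\,wH_NV.$$

Q.E.D.

### A Lower Bound

**Theorem 11:** Let $N$ exceed an absolute constant, let $1\le w\le\sqrt N$, and let all $c_j=1$. On beginners with diminishing returns of range $w$, every policy has ratio at least $wn/17000$, where $n=\lfloor\frac15\log_2N\rfloor$. This holds even if the policy is told $w$.

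**Proof:** The students below offer $wn$ places where heavy practice might pay. Only one of them does so cheaply.

*Construction.* Put $L_l=2^{n+l}$ for $1\le l\le n$, and $T=8N2^{10N}$. For $1\le b\le w$, *strand* $b$ consists of the levels $N-b,\ N-b-w,\ N-b-2w,\dots$. Reading it from the top, mark off section 1 of $L_1$ levels, then a single level, then section 2 of $L_2$ levels, then a single level, and so on through section $n$ and one further level. This uses at most $2^{2n+1}\le2N^{2/5}$ levels, which are available for large $N$.

The *gate* of a section is the level just above it in its strand. Level $N$ serves as the gate of section 1 in every strand.

Let $g_j=0$ when $j\ge2$ and $k_{j-1}=0$. Otherwise let

$$g_j(k)=\min(1,\ \rho_j+\gamma_jk_{\pi(j)}).$$

Here $\rho_j=N/T$ and $\pi(j)=j-w$ for $j<N$, while $\rho_N=0$. For the auxiliary student 0, take $\gamma_j=L_l/T$ in section $l$ of every strand and $\gamma_j=0$ elsewhere. This student never finishes.

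Student $(b,r)$, for $b\le w$ and $r\le n$, has $\pi(N)=N-b$. This student differs from student 0 only at the gates of sections $l=r-d$ of strand $b$, for $0\le d<r$, where

$$\gamma_j=2^{-(d+2)L_l}/T.$$

All these students are beginners with diminishing returns of range $w$.

*A plan for student $(b,r)$.* Take $\kappa_j=1$ outside sections $r,\dots,1$ of strand $b$ and their gates. These outside levels cost at most $T$ in all. On the remaining levels, set $\kappa_j/\kappa_{\pi(j)}$ equal to

- $2^{10}$ in section $r$;
- $2^{-d}$ in section $r-d$, for $d\ge1$;
- $2^{-(d+3)L_{r-d}}$ at the gate of section $r-d$, for $d\ge0$.

The exponent of 2 rises by $10L_r$ and then falls by at most $L_r\sum_{d\ge0}(2d+3)2^{-d}=10L_r$. So all counts are positive integers, and $\kappa_N$ may be lowered to 1. The choice of $T$ ensures $\gamma_j\kappa_{\pi(j)}\le1$.

Section $r$ costs at most $2^{10}T$. Section $r-d$ costs at most $2^{-d}T$ for $d\ge1$. The gate of section $l$ costs at most $2^{-L_l}T$. Hence $V\le1027T$.

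*The run on student 0.* Give $\theta=wnT/8$ problems under the policy. Let $n_j$ of them be at level $j$, and let $\beta_{b,l}T$ of them be in section $l$ of strand $b$. The process $\exp(k_j-2\Lambda_j)$ is a supermartingale. So, except with probability $Ne^{-N}$, the final counts satisfy

$$k_j\le2\Lambda_j+N\le3N^2+2\gamma_jn_jk_{\pi(j)}\quad\text{for all }j. \tag{14}$$

The level just below a section in its strand has $\gamma_j=0$. Iterate (14) through the section and apply the inequality of arithmetic and geometric means. The count at the top of section $l$ of strand $b$ is then at most

$$3N^3\prod_{j\text{ in the section}}(1+2\gamma_jn_j)\le3N^3(1+2\beta_{b,l})^{L_l}. \tag{15}$$

Call $(b,r)$ *exposed* if $2\beta_{b,r-d}>2^d$ for some $0\le d<r$. For any $y\ge0$, at most $y$ integers $d\ge0$ satisfy $2^d<y$. The number of exposed pairs is therefore at most $2\sum\beta_{b,l}\le wn/4$.

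*Comparison.* Run students 0 and $(b,r)$ with the same random choices of the policy and the same uniform variable for each answer. Call a problem in the run on student 0 *safe* if, at the current counts, the two students' success probabilities differ by at most $\varepsilon=3N^32^{-L_1}/T$. The probability that the runs first separate at a safe problem is at most $\theta\varepsilon$.

If (14) holds and $(b,r)$ is not exposed, then $1+2\beta_{b,r-d}\le2^{d+1}$ for each $d$. By (15), all $\theta$ problems are safe. Student $(b,r)$ can finish only if the runs separate. Averaged over the pairs $(b,r)$, the probability of finishing within $\theta$ problems is thus at most

$$\tfrac14+Ne^{-N}+\theta\varepsilon.$$

Since $\theta\le NT$ and $L_1\ge N^{1/5}$, this is below $1/2$ for large $N$. Some student therefore has expected time at least $\theta/2=wnT/16\ge wnV/17000$. Q.E.D.

## IV. EXAMPLE

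Wollmer showed that an informed teacher never needs to return to an easier level. An uninformed teacher must do so, even with two levels. Take

$$c_1=c_2=1,\qquad (p_1,p_2)=(1,0),\qquad q_2=q\le1/4.$$

The plan $\kappa_1=\lceil q^{-1/2}\rceil$ gives $V\le4q^{-1/2}$.

Suppose a policy gives $K$ problems at level 1 and then stays at level 2. All the answers at level 1 are correct, so the distribution of $K$ does not depend on $q$. Choose $K_0\ge1$ with $\Pr(K\le K_0)\ge1/2$. The expected time is at least $1/(2qK_0)$, and its ratio to $V$ is unbounded as $q\to0$. This applies in particular to any plan computed from the records of other students. Here $D=0$, so Algorithm 1 has a bounded ratio for all $q$.

Table 1 shows Algorithm 2 on a course with unit problem times. The first correct answer at level 1 comes in round 2, the first at level 2 comes in round 4, and the student then continues to fail at level 3. Rounds with no sessions are omitted.

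| Round | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|---|---|---|
| Level 1 | 1 | 2 | | 2 | | | 2 | 5 | 10 |
| Level 2 | | | 1 | 2 | | | 2 | 4 | 8 |
| Level 3 | | | | | 1 | 2 | 4 | 8 | 16 |

Table 1: Numbers of problems given by Algorithm 2

## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $c_j$ | time for one problem at level $j$ |
| $k_j,\ \kappa_j$ | actual and planned numbers of correct answers |
| $g_j$ | success probability at level $j$ |
| $p_j,\ q_j$ | initial probability and learning rate in (1) |
| $V$ | optimal expected time when the curves are known |
| $D$ | number of levels with $0<p_j<1/2$ |
| $w$ | number of preceding levels on which a level may depend |
| $a,\ f,\ R$ | placement level, frontier and review set |
| $B_j,\ G_j,\ Z_j$ | measures of chance deviation at level $j$ |
| $t_j,\ s_j$ | planned time at level $j$, before and after allowance for chance |
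| $M_j$ | largest geometric mean of $s$ over a chain spanning $j$ |
| $\alpha_j$ | round after which level $j$ is opened |
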